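# Branch-free fused multiply-add for double-, triple-, and quad-word arithmetic in 15, 49, and 99 operations

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicomponent number is an unevaluated sum of a few floating-point numbers. Kouya gave branch-free algorithms for $xy+c$ in double-word (DW), triple-word (TW), and quad-word (QW) arithmetic that cost 17, 72, and 176 flops. We give algorithms that cost 15, 49, and 99 flops, counting a hardware fused multiply-add (FMA) or an absolute value as one flop. We assume binary arithmetic of precision $p\ge8$, rounding to nearest with ties to even, no underflow or overflow, and inputs in which each word is at most half an ulp of the preceding one. With $u=2^{-p}$, the errors are at most $11u^2$, $56u^3$, and $352u^4$ times $|xy|+|c|$, where the best previous constants were 14, 67, and 360. The algorithms are commutative in $x$ and $y$, and their outputs are strongly non-overlapping under any amount of cancellation. Under the same assumptions we obtain DW and TW versions whose leading error term is relative to the result, in 45 and 94 flops instead of 194 and 552.

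## 1 Introduction

Multicomponent arithmetic extends the working precision by storing a number as a sum of $K$ floating-point words. The cases $K=2,3,4$ are called DW, TW, and QW. Since this arithmetic runs on ordinary floating-point units, it suits SIMD processors and GPUs, provided that it contains no data-dependent branches.

Zhang and Aiken [2, 3] constructed branch-free addition and multiplication for these formats. Composed, they evaluate $xy+c$ in 29/96/209 flops. Kouya [1] fused the two operations and reached 17/72/176 flops. The fused algorithms are commutative, return non-overlapping words, and have error at most $C_Ku^K(|xy|+|c|)$. The constants are 35/187/822 by machine proof and 14/67/360 by a manual proof. To our knowledge these counts have not been lowered, and they are still the ones used in [4].

Most of the TW and QW cost has two sources. Terms of equal weight are added by TwoSum, because their order of magnitude is unknown. The result then goes through three or five normalization passes, because its leading words may cancel.

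We reduce both costs. The terms are accumulated on fixed-point grids derived from the leading words, and in QW several terms share one extraction. The partial sums then lie on known grids, which allows an exact normalization in 11 flops for TW and 25 for QW, against 24 and 60. For DW we merge TwoProd into TwoSum.

The totals are **15/49/99 flops with constants 11/56/352**. They hold for half-ulp non-overlapping inputs and $p\ge8$, with rounding to nearest even and no underflow or overflow. The comparison of constants concerns the bound relative to $|xy|+|c|$. The separate, smaller coefficient of $|c|$ in [1] is not improved (Section 2.6).

Section 2 presents the algorithms and their guarantees, Section 3 discusses related work, and Section 4 concludes. Appendix A proves the error bounds, and Appendix B proves the normalization correct.

## 2 Branch-free FMA algorithms for DW, TW, and QW

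Let $\mathbb F$ be the binary floating-point numbers of precision $p$, and let $u=2^{-p}$. The exponent range is unbounded, which models the absence of underflow and overflow. We write $\mathrm{fl}$ for rounding to nearest with ties to even. For real $v\ne0$ put $\mathrm{ufp}(v)=2^{\lfloor\log_2|v|\rfloor}$ and $\mathrm{ulp}(v)=2u\,\mathrm{ufp}(v)$. Both are $0$ at $v=0$.

We identify $x=(x_0,\dots,x_{K-1})\in\mathbb F^K$ with its sum, and call it *non-overlapping* if
$$|x_{k+1}|\le\tfrac12\,\mathrm{ulp}(x_k)\qquad(0\le k<K-1).\tag{1}$$
We write $a\rhd b$ if $\mathrm{fl}(a+b)=a$, that is, if $(a,b)$ is a fixed point of TwoSum. This is strong dominance, and it implies $|b|\le\frac12\mathrm{ulp}(a)$.

A flop is one addition, subtraction, multiplication, hardware FMA, or absolute value. An expression $\mathrm{fl}(ab+d)$ is one FMA.

**Theorem 1.** *Let $p\ge8$ and $K\in\{2,3,4\}$, and let $x,y,c\in\mathbb F^K$ satisfy (1). Algorithm 1 ($K=2$), Algorithm 3 ($K=3$), and Algorithm 4 ($K=4$) return $z\in\mathbb F^K$ with the following properties.*

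- ***Operation count.*** *They use 15, 49, and 99 flops, and no branch or comparison.*
- ***Error bound.*** *$|z-(xy+c)|\le C_Ku^K(|xy|+|c|)$, with $C_2=11$, $C_3=56$, and $C_4=352$.*
- ***Non-overlapping output.*** *$z_k\rhd z_{k+1}$ for $0\le k<K-1$. In particular, $z$ is again a valid input.*
- ***Commutativity.*** *Exchanging $x$ and $y$ changes no word of $z$.*

Table 1 lists the building blocks. The first three are the usual error-free transformations. In Deposit, one argument may be an unevaluated product of two floats, which the FMA absorbs. Cut uses two FMAs and the number $D$ computed in Algorithm 2.

**Table 1.** Building blocks.

| operation | definition | flops |
|---|---|---|
| $(s,e)=\mathrm{TwoSum}(a,b)$ | $s=\mathrm{fl}(a+b)$, $e=a+b-s$ | 6 |
| $(s,e)=\mathrm{FastTwoSum}(a,b)$ | $s=\mathrm{fl}(a+b)$, $e=\mathrm{fl}(b-\mathrm{fl}(s-a))$ | 3 |
| $(P,E)=\mathrm{TwoProd}(a,b)$ | $P=\mathrm{fl}(ab)$, $E=ab-P$ | 2 |
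| $(s',r)=\mathrm{Deposit}(s,v)$ | $s'=\mathrm{fl}(s+v)$, $r=\mathrm{fl}(v+\mathrm{fl}(s-s'))$ | 3 |
| $h=\mathrm{Cut}(v)$ | $h=\mathrm{fl}(\mathrm{fl}(v+12u\cdot D)-12u\cdot D)$ | 2 |

In the listings, the number at the right of a line is its cost.

### 2.1 DW-FMA

TwoSum applied to $P=\mathrm{fl}(x_0y_0)$ and $c_0$ internally splits their rounded sum as $P'+c'$. One FMA can subtract $P'$ from the unrounded product, so the error of $P$ need not be computed separately. Giving half of $c_1$ to each cross product keeps the computation symmetric.

**Algorithm 1.** DW-FMA (15 flops).
```
1  P ← fl(x0·y0);  B ← fl(P + c0)                               2
2  c' ← fl(B − P);  P' ← fl(B − c');  δ ← fl(c0 − c')           3
3  e ← fl(x0·y0 − P');  g ← fl(e + δ)                           2
4  k ← 0.5·c1;  ℓ ← fl(fl(x0·y1 + k) + fl(x1·y0 + k))           4
5  (z0,z1) ← FastTwoSum(B, fl(g + ℓ))                           4
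```

If commutativity is not needed, line 4 can be replaced by $\ell\leftarrow\mathrm{fl}(x_1y_0+\mathrm{fl}(x_0y_1+c_1))$. The other conclusions of Theorem 1 then hold with 13 flops and $C_2=10$.

### 2.2 TW-FMA

TW and QW treat the terms of weights $1$ and $u$ in the same way. Algorithm 2 computes $D=\mathrm{ulp}(M)$, where $M\approx|x_0y_0|+|c_0|$, and adds the five terms of weight $u$ to the offsets $\pm3D$. No accumulator leaves its binade, so all five terms are rounded to one grid. The two offsets cancel in line 5.

**Algorithm 2.** Top$(v_a,v_b)$, returning $B,A_1,D,r_a,r_b,r_c,r_E,r_t$ (30 flops).
```
1  (P,E) ← TwoProd(x0,y0);  (B,t) ← TwoSum(P,c0)                8
2  M ← fl(|P| + |c0|);  D ← fl(fl(M + (3u/2)·M) − M)            5
3  (s1,rc) ← Deposit(3·D, c1)
   (sa,ra) ← Deposit(s1, va);  (sb,rb) ← Deposit(s1, vb)        9
4  (s2,rE) ← Deposit(−3·D, E);  (s3,rt) ← Deposit(s2, t)        6
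5  A1 ← fl(fl(sa + s3) − fl(s1 − sb))                           2
   // fl(s1 − sb) is reused from line 3
```

**Algorithm 3.** TW-FMA (49 flops).
```
1  Top(x0·y1, x1·y0)          // unevaluated products          30
2  ρa ← fl(ra + x0·y2);  ρb ← fl(rb + x2·y0)                    2
3  ρc ← fl(rc + fl(x1·y1 + c2))                                 2
4  A2 ← fl(fl(ρa + ρb) + fl(fl(rE + rt) + ρc))                  4
5  (z0,z1,z2) ← Norm3(B,A1,A2)                                 11
```

### 2.3 QW-FMA

QW has eleven terms of weight $u^2$. We arrange them in five groups, add each group in ordinary floating-point arithmetic, and cut its sum once. The part cut off is then subtracted from the first term of the group. The groups are chosen so that this subtraction is always exact (Lemma 5).

**Algorithm 4.** QW-FMA (99 flops).
```
1  (Pa,Ea) ← TwoProd(x0,y1);  (Pb,Eb) ← TwoProd(x1,y0)          4
2  Top(Pa, Pb)                                                 30
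3  ha ← Cut(fl(ra + fl(Ea + x0·y2)))
   Wa ← fl(fl(ra − ha) + Ea)
   ρa ← fl(fl(fl(Wa + x0·y2) + x0·y3) + x1·y2)                  9
4  hb, ρb: as line 3, with b for a and with x, y exchanged      9
5  hE ← Cut(fl(rE + x1·y1));  ρE ← fl(fl(rE − hE) + x1·y1)      5
6  hc ← Cut(fl(rc + c2));  ρc ← fl(fl(fl(rc − hc) + c2) + c3)   6
7  ht ← Cut(rt);  ρt ← fl(rt − ht)                              3
8  A2 ← fl(fl(ha + hb) + fl(fl(hE + ht) + hc))                  4
9  A3 ← fl(fl(ρa + ρb) + fl(fl(ρE + ρt) + ρc))                  4
10 (z0,z1,z2,z3) ← Norm4(B,A1,A2,A3)                           25
```

### 2.4 Design of the normalization

The normalization forms a candidate for the leading word, corrects it once by the rounded remainder, and never returns to it. The remainders can be computed exactly because every word except the last lies on a known grid.

**Algorithm 5.** Norm3$(a_0,a_1,a_2)$, returning $(z,z',z'')$ (11 flops).
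```
1  b ← fl(a1 + a2);  s ← fl(a0 + b);  e ← fl(fl(a0 − s) + a1)   4
2  z ← fl(s + fl(e + a2));  r ← fl(e − fl(z − s))               4
3  (z',z'') ← FastTwoSum(r, a2)                                 3
```

**Algorithm 6.** Norm4$(B,A_1,A_2,A_3)$, returning $(z_0,\dots,z_3)$ (25 flops).
```
1  (s,e) ← FastTwoSum(B, A1)                                    3
2  b ← fl(A2 + A3);  m ← fl(e + b)
   q ← fl(fl(e − m) + A2);  v ← fl(q + A3)                      5
3  (s',e') ← FastTwoSum(s, m)
   z0 ← fl(s' + fl(e' + v));  r ← fl(e' − fl(z0 − s'))          7
4  (z1,z2,z3) ← Norm3(r, q, A3)    // its first sum is v       10
```

### 2.5 A result-relative version

The "Exact FMA" of [1] has a two-term error bound whose leading term is relative to $|xy+c|$. One guard word gives the same kind of bound at a much lower cost.

**Corollary 2.** *Let $p\ge8$ and $K\in\{2,3\}$, and let $x,y,c\in\mathbb F^K$ satisfy (1). Append a zero word to each input, run the algorithm for $K+1$ words, and omit the last output word. This takes 45 flops for $K=2$ and 94 for $K=3$. The operation is commutative, its output satisfies $z_k\rhd z_{k+1}$, and*
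$$|z-(xy+c)|\le(1+2u)\,u^K|xy+c|+C_{K+1}\,u^{K+1}(|xy|+|c|).$$

The corresponding algorithms of [1] take 194 and 552 flops. The leading coefficients of the bounds outlined there are $(1,\,560)$ and $(19,\,122094)$. Ours are $(1,\,56)$ and $(1,\,352)$.

### 2.6 Operation counts and error bounds

**Table 2.** Costs, split as accumulation + normalization, and error constants for $p\ge8$.

| | DW | TW | QW |
|---|---|---|---|
| flops, multiplication then addition [2] | 29 | 96 | 209 |
| flops, Kouya [1] | 14 + 3 = 17 | 48 + 24 = 72 | 116 + 60 = 176 |
| **flops, Theorem 1** | 12 + 3 = **15** | 38 + 11 = **49** | 74 + 25 = **99** |
| flop ratio, [1] to Theorem 1 | 1.13 | 1.47 | 1.78 |
| $C_K$, machine proof in [1] | 35 | 187 | 822 |
| $C_K$, manual proof in [1] | 14 | 67 | 360 |
| **$C_K$, Theorem 1** | **11** | **56** | **352** |

Three points qualify this comparison.

- The TW and QW counts each include two absolute values, an operation that [1] does not use.
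- Condition (1) is weaker than the strong dominance under which [1] verifies its FastTwoSum premises. It is stronger than the condition $|x_{k+1}|\le u|x_k|$ used in the manual estimates there.
- The manual proof in [1] also gives separate leading coefficients 4/8/44 for $|c|$. When $|c|\gg|xy|$, that form is sharper than our bound.

## 3 Related work

### 3.1 Zhang–Aiken and Kouya: accumulation networks

The algorithms of [1, 2] expand the product and then apply a network of additions and TwoSum gates, a class that can be verified automatically [3]. We take from [1] the problem, the division into weight levels, and the symmetric treatment of transposed products. Folding low-order products into FMAs is proposed there as future work. Our algorithms use general FMAs and computed offsets, so they lie outside that class.

### 3.2 Rump et al.: extraction against an offset

Splitting a number by adding and subtracting an offset is the basis of the summation algorithm of Rump, Ogita, and Oishi [5]. The running offset appears in Rump [6], and offsets in the middle of a binade appear in Demmel and Nguyen [7]. Muller, Popescu, and Tang [8] accumulate partial products of expansions in fixed-point bins. Van der Hoeven and Lecerf [9] split products with an FMA and an offset in fixed-point multiword arithmetic. Our computation of $D$ is a variant of the successor formula in [10].

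Deposit and Cut are therefore known tools. What we add is the arrangement of the accumulators, the shared extractions, and the two normalizations with their proofs.

### 3.3 Ozaki–Koizumi and Jeannerod et al.: a dominant addend

Ozaki and Koizumi give a six-flop DW multiply-add, and Jeannerod, Joldeş, Louvet, and Muller prove tight bounds for kernels of this type (see [1, Section 3]). These kernels need a condition such as $|c|\ge2|xy|$. Deposit with a product argument is the FastTwoFma step on which they are built. In our algorithms the offset supplies the dominance, so the operands need no such condition.

### 3.4 Kouya and Yang: renormalization

Kouya [11] proposes a branch-free renormalizer costing 18 flops for three words and 36 for four. Its non-overlapping property is assessed by experiment. Yang [12] proves conditions under which repeated VecSum passes give $|z_{k+1}|\le\mathrm{ulp}(z_k)$. Both works allow any number of words, whereas our routines treat only the grid-aligned sums produced above. The invariant in Lemma 8 is a strict form of the F-nonoverlapping condition of Fabiano, Muller, and Picot [13].

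## 4 Conclusions and future work

For non-overlapping inputs and $p\ge8$, with rounding to nearest even and no underflow or overflow, a commutative branch-free multiply-add with strongly non-overlapping output takes at most 15, 49, and 99 flops in DW, TW, and QW. Its error constants relative to $|xy|+|c|$ are below those of [1].

The proofs are by hand, and the algorithms have not been implemented or timed. Their speed and typical error remain to be measured. We do not claim that the counts are minimal. A five-word version, which would extend Corollary 2 to QW, is a natural next step.

## Appendix A. Proof of the error bounds

### A.1 Setting and notation

The letters $\gamma$ and $G$ always denote powers of two. A condition $a\in\mathrm{ulp}(b)\mathbb Z$ is regarded as true when $b=0$. We use the following standard facts, where $a,b\in\mathbb F$ and $v$ is real.

- **(F1)** If $v\in\gamma\mathbb Z$, then $\mathrm{fl}(v)\in\gamma\mathbb Z$. If also $|v|\le2^p\gamma$, then $v\in\mathbb F$.
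- **(F2)** The map $\mathrm{fl}$ is monotone and odd. If $|v|\le2\gamma$, then $|\mathrm{fl}(v)-v|\le u\gamma$. The rounding error of $a+v$ is at most $|v|$.
- **(F3)** The rounding error of $a+b$ lies in $\mathbb F$. If $a\in\mathrm{ulp}(b)\mathbb Z$, both subtractions in $\mathrm{FastTwoSum}(a,b)$ are exact [5, Lemma 2.6].
- **(F4)** If $s=\mathrm{fl}(a+b)$ and $b'=\mathrm{fl}(s-a)$, then $s-b'$ and $b-b'$ lie in $\mathbb F$ [14, proof of Theorem 7].

Since $p\ge8$, a bound $|v|\le n\gamma$ with an integer $n\le256$ survives rounding.

Put $\tau=xy+c$. In all three algorithms, define
$$P=\mathrm{fl}(x_0y_0),\quad E=x_0y_0-P,\quad B=\mathrm{fl}(P+c_0),\quad t=P+c_0-B,\quad M=\mathrm{fl}(|P|+|c_0|).$$
If $M=0$, then $\tau$ and all computed values vanish. Otherwise, multiplying $x$ and $c$ by a power of two scales every computed value by that factor, so **we assume $1\le M<2$**. Then $3uM/2\in(u,3u)$, which gives $D=2u$. The two grids are
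$$G_1=8u^2,\qquad G_2=32u^3.$$

From $M<2$ we get $|P|+|c_0|<2-u$. By (F2),
$$|E|\le u,\qquad|t|\le u,\qquad|B|<2,\qquad\max(|P|,|x_0y_0|)+|c_0|<2.\tag{2}$$
Condition (1) gives $|x_i|\le u^i\mathrm{ufp}(x_0)$, and likewise for $y$ and $c$. By (2), $\mathrm{ufp}(x_0)\mathrm{ufp}(y_0)\le1$. Hence, for $i,j\ge1$,
$$|x_0y_j|,\,|x_jy_0|\le u^j|x_0y_0|<2u^j,\qquad|x_iy_j|\le u^{i+j},\qquad|c_j|\le u^j.\tag{3}$$

From $M\ge1$ we get $\max(|P|,|c_0|)\ge\frac12$. So either both $|P|$ and $|c_0|$ are at least $\frac14$, or $|B|\ge\frac14$. In both cases
$$B\in\tfrac u2\mathbb Z\subset G_1\mathbb Z.\tag{4}$$

We also have $|P|+|c_0|\ge1-u/2$. If $|P|\le1$ then $|x_0y_0|\ge|P|-u/2$, and otherwise $|x_0y_0|>1$. Thus $|x_0y_0|+|c_0|\ge1-u$. Since $|x|\ge|x_0|(1-2u)/(1-u)$, and likewise for $y$ and $c$,
$$|xy|+|c|\ge\frac{(1-2u)^2}{1-u}\ge1-3u.\tag{5}$$

### A.2 Decomposition identity

**Lemma 3.** *Let $I$ be $[2^{p-1}G,2^pG]$ or its negative. Let $s\in\mathbb F\cap I$ and $s+v\in I$, and put $s'=\mathrm{fl}(s+v)$ and $R=s+v-s'$. Then $s'-s$ is a float and a multiple of $G$ nearest to $v$, so $|R|\le\min(G/2,|v|)$. Deposit returns $r=\mathrm{fl}(R)$, and $r=R$ if $v\in\mathbb F$. If $v\in\gamma\mathbb Z$, then $R\in\gamma\mathbb Z$.*

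*Proof.* The floats in $I$ are exactly the multiples of $G$ in $I$. With (F1) and (F3), this gives all claims but the last. If $\gamma\ge G$ then $R=0$, and otherwise $s,s'\in\gamma\mathbb Z$. ∎

The offsets $3D=6u$ and $12uD=24u^2$ are the midpoints of $I$ for $G_1$ and $G_2$. Each is an even multiple of its grid, so at these offsets $s'=s$ whenever $|v|\le G/2$. In particular, for $|v|\le8u^2$, $\mathrm{Cut}(v)$ is a multiple of $G_2$ nearest to $v$, and it is zero if $|v|\le G_2/2$.

**Lemma 4.** *In Algorithms 3 and 4, put $R_a=s_1+v_a-s_a$ and $R_b=s_1+v_b-s_b$. Then $A_1\in G_1\mathbb Z$, $|A_1|\le6u$, and*
$$x_0y_0+c_0+c_1+v_a+v_b=B+A_1+R_a+R_b+r_c+r_E+r_t.\tag{6}$$
*Each of the last five terms has magnitude at most $4u^2$.*

*Proof.* We check that Lemma 3 applies to every Deposit with $I=\pm[4u,8u]$.

For the first, $|c_1|\le u\,\mathrm{ufp}(c_0)\le u$. The number $u\,\mathrm{ufp}(c_0)$ is either a multiple of $G_1$ or at most $G_1/2$. In both cases $|s_1-6u|\le u|c_0|$. Also $|v_a|,|v_b|\le u\max(|P|,|x_0y_0|)$. By (2), $s_1+v_a$ and $s_1+v_b$ lie in $[4u,8u]$. Similarly, $|E|,|t|\le u$ give $s_2\in[-7u,-5u]$ and $s_2+t\in[-8u,-4u]$.

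Now $s_a+s_3$ and $s_1-s_b$ are multiples of $G_1$, bounded by $4u$ and $2u$. By (F1), $A_1=s_a+s_b-s_1+s_3$ exactly. Substituting the definitions of the five remainders gives (6). ∎

### A.3 Errors of the accumulation

**DW.** By (F4), $P'=B-c'$ and $\delta=c_0-c'$. Thus $x_0y_0+c_0=B+(x_0y_0-P')+\delta$.

The number $P-P'=c'-(B-P)$ is the rounding error of $B-P=c_0-t$. It is at most $u$ in magnitude, so $|x_0y_0-P'|\le2u$. There are two cases.

- If $|P|\ge|c_0|$, then $P'=P$ by (F3). So $e=E$ is exact, while $|x_1y_1|\le u^2$.
- If $|P|<|c_0|$, then $|x_0y_0|<1$ and $|x_1y_1|\le u^2/2$, while $e$ has error at most $u^2$.

The rounding of $e$ and the omission of $x_1y_1$ therefore cost at most $\frac32u^2$ together.

Next, $|e+\delta|\le|E+t|+u^2\le2u+u^2$. Such a number rounds to magnitude at most $2u$, with error at most $u^2$. By (2), the arguments of the two FMAs in line 4 are below $2u$ in magnitude, so each errs by at most $u^2$. Their sum is at most $4u$ and errs by at most $2u^2$. Finally $|g+\ell|\le6u$, with error at most $4u^2$.

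By (4) and (F3), the closing FastTwoSum is exact. Hence $z_0\rhd z_1$ and
$$|z-\tau|\le10.5\,u^2.\tag{7}$$
In the 13-flop variant, line 4 costs $u^2+2u^2$ instead of $4u^2$, and the bound becomes $9.5u^2$.

**TW.** By (6), $\tau-(B+A_1+A_2)$ consists of the omitted products and the roundings in the following table. Its entries follow from (3), Lemma 4, and (F2).

| rounded quantity | magnitude bound $/u^2$ | error bound $/u^3$ |
|---|---|---|
| $r_a,\ r_b$ | 4 | 2 + 2 |
| $\rho_a,\ \rho_b$ | 6 | 4 + 4 |
| $\rho_a+\rho_b$ | 12 | 8 |
| $x_1y_1+c_2$ | 2 | 1 |
| $\rho_c$ | 6 | 4 |
| $r_E+r_t$ | 8 | 4 |
| $\mathrm{fl}(r_E+r_t)+\rho_c$ | 14 | 8 |
| $A_2$ | 26 | 16 |

The errors total $53u^3$. The products $x_1y_2$, $x_2y_1$, and $x_2y_2$ add at most $2u^3+u^4$. Hence
$$|B+A_1+A_2-\tau|\le(55+u)u^3,\qquad|A_2|\le26u^2.\tag{8}$$

**QW.** Here $v_a$ and $v_b$ are floats, so $r_a=R_a$ and $r_b=R_b$. By (6), $\tau-B-A_1$ is the sum of the products $x_iy_j$ with $i+j\ge4$ and of five groups:
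$$r_a+E_a+x_0y_2+x_0y_3+x_1y_2,\qquad r_b+E_b+x_2y_0+x_3y_0+x_2y_1,$$
$$r_E+x_1y_1,\qquad r_c+c_2+c_3,\qquad r_t.$$
Lines 3–7 replace each group by a pair $h+\rho$.

We have $|E_a|,|E_b|\le u^2$. The five arguments of Cut, and hence the five values $h$, are bounded by $7,7,5,5,4$ times $u^2$. Since $2^pG_2=32u^2$, line 8 is exact, and
$$A_2\in G_2\mathbb Z,\qquad|A_2|\le28u^2.\tag{9}$$

**Lemma 5.** *Let $d\in\gamma\mathbb Z$ with $|d|<2^p\gamma$. Let $T$ be real, with $|T|\le\frac32\gamma$ and $|d|+|T|\le8u^2$. Put $v=\mathrm{fl}(d+T)$ and $h=\mathrm{Cut}(v)$. Then $d-h\in\mathbb F$.*

*Proof.* If $\gamma\ge G_2$, then $d-h\in G_2\mathbb Z$ and $|d-h|\le16u^2$, so (F1) applies.

If $\gamma<G_2\le2^p\gamma$, then $d-h\in\gamma\mathbb Z$ and
$$|d-h|\le2|T|+G_2/2\le(3+2^{p-1})\gamma\le2^p\gamma,$$
so (F1) applies again.

If $G_2\ge2^{p+1}\gamma$, then $|d+T|\le(2^p+\frac12)\gamma$ gives $|v|\le2^p\gamma\le G_2/2$. Hence $h=0$. ∎

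It follows that the subtraction $r-h$ in each of lines 3–6 is exact. This is trivial if $r=0$. Otherwise, Lemma 3 shows that $r$ is no larger than the term it came from and lies on every grid containing that term. Lemma 5 then applies with the following choices.

- For $r_a$, take $\gamma=\mathrm{ulp}(P_a)$ and $T=\mathrm{fl}(E_a+x_0y_2)$. Here $|E_a|\le\gamma/2$ and $|x_0y_2|\le u|x_0y_1|\le\gamma$. The case of $r_b$ is symmetric.
- For $r_E$, take $\gamma=\mathrm{ulp}(x_0)\mathrm{ulp}(y_0)$ and $T=x_1y_1$. Here $E\in\gamma\mathbb Z$, $|E|\le u|x_0y_0|<2^p\gamma$, and $|T|\le\gamma/4$.
- For $r_c$, take $\gamma=\mathrm{ulp}(c_1)$ and $T=c_2$.

We now bound the error of each group.

*Groups a and b: at most $72u^4$ each.* Assume $x_0y_1\ne0$, since otherwise group a vanishes. Put $W=r_a-h_a+E_a$. The two roundings before Cut and Cut itself give
$$|W+x_0y_2|\le(2+4+16)u^3=22u^3.$$
Let $\gamma=\mathrm{ulp}(x_0)\mathrm{ulp}(y_1)$, which is below $8u^3<G_2$. Then $W\in\gamma\mathbb Z$ and $|x_0y_2|<2^{p-1}\gamma$, so $|W|<22u^3+2^{p-1}\gamma$.

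- If $2^p\gamma\ge64u^3$, then $W_a=W$ by (F1).
- If $2^p\gamma\le32u^3$, then $|W|<38u^3$, so $|W_a-W|\le32u^4$. In this case $|x_1y_2|\le\gamma/4\le8u^4$.

The three FMAs forming $\rho_a$ have arguments bounded by $23u^3$, $25u^3$, and $26u^3$. Each errs by at most $16u^4$, and in the second case the last errs by at most $8u^4$. The total is at most $48u^4$ in the first case and $(32+16+16+8)u^4$ in the second. Group b is symmetric, and $|\rho_a|,|\rho_b|\le26u^3$.

*Group E: at most $16u^4$.* The only rounding that contributes has an argument bounded by $(4+16)u^3$. Also $|\rho_E|\le20u^3$.

*Group c: at most $24u^4$.* The two additions forming $\rho_c$ have arguments bounded by $20u^3$ and $21u^3$, so each errs by at most $16u^4$. If $|c_2|\ge16u^3$, then $r_c$, $h_c$, and $c_2$ are multiples of $32u^4$, and the first addition is exact by (F1). Otherwise $|c_3|\le8u^4$, which bounds the error of the second.

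*Group t: no error,* by Lemma 3. Also $|\rho_t|\le16u^3$.

The four sums in line 9 are bounded by $52,36,57,109$ times $u^3$. They err by at most $(32+32+32+64)u^4=160u^4$ in total. All roundings together cost at most $(144+16+24+160)u^4=344u^4$. The omitted products add at most $(3+2u+u^2)u^4$. Hence
$$|B+A_1+A_2+A_3-\tau|\le(347+2u+u^2)u^4,\qquad|A_3|\le109u^3\le u^2.\tag{10}$$

### A.4 Proof of the main theorem

*Proof of Theorem 1.* The operation counts are the sums of the line costs in the listings.

For TW, apply Lemma 7 below with $Z=0$ and $G=G_1$, so that $2^{p-1}G=4u$. By (4) and Lemma 4, $B$ and $A_1$ lie in $G_1\mathbb Z$. By (8), $|A_2|\le4u$, $\mathrm{ulp}(\mathrm{fl}(A_1+A_2))\le G_1$, and $\mathrm{ulp}(B+A_1+A_2)\le4u$. So the hypotheses hold. For QW, the hypotheses of Lemma 9 are given by (2), (4), Lemma 4, (9), and (10). In both cases the normalization preserves the sum and gives $z_k\rhd z_{k+1}$.

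Divide (7), (8), and (10) by the lower bound (5). For $u\le2^{-8}$, the resulting constants are below
$$10.7,\qquad55.7,\qquad351.2.\tag{11}$$
The 13-flop variant gives a constant below $9.7$.

Exchanging $x$ and $y$ exchanges the two FMAs in line 4 of Algorithm 1. In the other algorithms it exchanges the quantities indexed by $a$ and $b$. These are combined only in $A_1$, in the QW sum $A_2$, and in $\mathrm{fl}(\rho_a+\rho_b)$. The first two are exact symmetric sums, and the third is symmetric. ∎

*Proof of Corollary 2.* The zero words remove two operations from Algorithm 3 and three from Algorithm 4. Omitting the last output word removes two more.

Let $\bar z$ be the full output and $\Delta=|\bar z-\tau|$. The omitted word satisfies
$$|z_K|\le u^K|z_0|\le\frac{1-u}{1-2u}\,u^K|\bar z|\le(1+2u)u^K(|\tau|+\Delta).$$
The error is therefore at most $(1+2u)u^K|\tau|+(1+2u^K)\Delta$. The margin in (11) absorbs the factor $1+2u^K$. ∎

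## Appendix B. Proof of the normalization

### B.1 Exact remainders

**Lemma 6.** *Let $\Sigma\in G\mathbb Z$, and let $a\in\mathbb F$ with $|a|\le2^{p-1}G$. Suppose that $Y\in\gamma\mathbb Z$ and $|\Sigma+a-Y|<\gamma\le2^{p-1}G$. Then $\Sigma-Y$ is a float and a multiple of $\mathrm{ulp}(a)$.*

*Proof.* We have $|\Sigma-Y|<|a|+\gamma$. If $\gamma\ge G$, then $\Sigma-Y\in G\mathbb Z$, $|\Sigma-Y|\le2^pG$, and $\mathrm{ulp}(a)\le G$.

If $\gamma<G$, then $\Sigma-Y\in\gamma\mathbb Z$. When $a\in\gamma\mathbb Z$, this forces $\Sigma-Y=-a$. Otherwise $\mathrm{ulp}(a)<\gamma$, so $|a|<2^{p-1}\gamma$ and $|\Sigma-Y|\le2^p\gamma$. ∎

### B.2 Three words

A float is *faithful* to a real $\theta$ if it equals $\theta$, or if $\theta\notin\mathbb F$ and it is one of the two floats adjacent to $\theta$.

**Lemma 7.** *Let $a_0,a_1,a_2\in\mathbb F$, $\theta=a_0+a_1+a_2$, and $b=\mathrm{fl}(a_1+a_2)$. Assume $a_0\in\mathrm{ulp}(b)\mathbb Z$, and define*
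$$s=\mathrm{fl}(a_0+b),\qquad z=\mathrm{fl}\bigl(s+\mathrm{fl}(\theta-s)\bigr).\tag{12}$$

*(i) The float $z$ is faithful to $\theta$, $z\rhd\mathrm{fl}(\theta-z)$, and $z-s\in\mathbb F$.*

*(ii) Suppose that some common multiple $Z$ of $\mathrm{ulp}(b)$ and $\mathrm{ulp}(z)$ satisfies $Z+a_0+a_1\in G\mathbb Z$. Suppose also that $|a_2|$, $\mathrm{ulp}(b)$, and $\mathrm{ulp}(\theta)$ are at most $2^{p-1}G$. Then Norm3 returns this $z$, together with $z',z''$ such that $z+z'+z''=\theta$ and $z\rhd z'\rhd z''$.*

*Proof.* (i) Put $w=a_1+a_2-b$. This is a float with $|w|\le\frac12\mathrm{ulp}(b)$.

Suppose first that $a_0+b\in\mathbb F$. Then $\theta=s+w$, so $z=\mathrm{fl}(\theta)$. Since $s\in\mathrm{ulp}(w)\mathbb Z$, all claims follow from (F3).

Otherwise $a_0+b$ is a multiple of $\mathrm{ulp}(b)$ lying strictly between two adjacent floats. Both are multiples of $\mathrm{ulp}(b)$, so $\theta$ also lies strictly between them. By sign symmetry, we may call them $s$ and $s+2h$, where $h$ is a power of two.

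Put $R=\theta-s\in(0,2h)$. Then $z\in\{s,s+2h\}$, so $s$ and $z$ are faithful and $z-s\in\mathbb F$. If $z=s$, then (12) says that $z\rhd\mathrm{fl}(\theta-z)$. If $z=s+2h$, then $\mathrm{fl}(R)\ge h$, and there are two cases.

- If $\mathrm{fl}(R)>h$, then $R\ge h(1+u)$. So $\mathrm{fl}(\theta-z)\in[-h(1-u),0]$.
- If $\mathrm{fl}(R)=h$, then the midpoint $s+h$ rounds to $z$. Also $R\ge h(1-u/2)$, so $\mathrm{fl}(\theta-z)\in[-h,0]$.

In both cases $z\rhd\mathrm{fl}(\theta-z)$.

(ii) Let $\zeta\in\{s,z\}$. We claim that $a_0+a_1-\zeta$ is a float and a multiple of $\mathrm{ulp}(a_2)$. This is clear if $\zeta=\theta$. Otherwise, apply Lemma 6 with $\Sigma=Z+a_0+a_1$, $a=a_2$, and $Y=Z+\zeta$. If $\zeta$ is faithful, take $\gamma=\mathrm{ulp}(\theta)$, which divides $\mathrm{ulp}(z)$ and hence $Z$. The only other case is $\zeta=s=a_0+b$, and there we take $\gamma=\mathrm{ulp}(b)$.

The difference $a_0-s$ is a float by (F3), and $z-s$ is a float by (i). So Norm3 computes $e=a_0+a_1-s$ exactly, then the $z$ of (12), and then $r=a_0+a_1-z$ exactly. Its FastTwoSum is exact by the claim, and $z'=\mathrm{fl}(\theta-z)$. ∎

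### B.3 Four words

The next lemma shows that a small third term can change a rounding only at a tie.

**Lemma 8.** *Let $a,b\in\mathbb F\cap\gamma\mathbb Z$ and $|d|<\gamma/2$. Put $s=\mathrm{fl}(a+b)$, and suppose that $e=a+b-s>0$. Let $s+2h$ be the successor of $s$, and put $\eta=\mathrm{fl}(e+d)$. Then $\gamma\le e\le h$ and $0<\eta\le e+\gamma/2$. If $\eta>e$, then $e+\gamma/2\in\mathbb F$. Moreover, one of the following holds:*

- *$e+\gamma/2<h$ and $s\in2h\mathbb Z$;*
- *$e=h$ and $s\in4h\mathbb Z$.*

*Proof.* The error $e$ is a float and a positive multiple of $\gamma$, and $e\le h$. Hence $e+d>0$ and $\eta>0$.

If $\eta>e$, the gap above $e$ is at most $2d<\gamma$. Then $e<2^{p-1}\gamma$, so $e+\gamma/2\in\mathbb F$ by (F1), and $\eta\le e+\gamma/2$.

Both $s$ and $s+2h$ are multiples of $2h$. If $e<h$, then $e\le h-\gamma$. If $e=h$, the tie was resolved to the even neighbour, which is a multiple of $4h$. ∎

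**Lemma 9.** *Let $p\ge8$. Let $B,A_1\in G_1\mathbb Z$, $A_2\in G_2\mathbb Z$, and $A_3$ be floats with $|B|<2$, $|A_1|\le6u$, $|A_2|\le28u^2$, and $|A_3|\le u^2$. Then Norm4 returns $z_0\rhd z_1\rhd z_2\rhd z_3$ with sum $S=B+A_1+A_2+A_3$.*

*Proof.* We follow the four lines of Algorithm 6.

*Line 1.* The FastTwoSum is exact because $\mathrm{ulp}(A_1)\le G_1$. We have $s,e\in G_1\mathbb Z$ and $|e|\le2u$.

*Line 2.* Let $d=A_2+A_3-b$ and $f=e+b-m$ be the two rounding errors, so that $S=s+m+f+d$. We have $|b|\le29u^2$, $|m|\le3u$, and $|f|\le2u^2$. We claim that some $\gamma\le G_1$ satisfies
$$m\in\gamma\mathbb Z,\qquad|\mathrm{fl}(f+d)|<\gamma/2.\tag{13}$$

First, there is a $\gamma_0\le G_1$ with $b\in\gamma_0\mathbb Z$ and $|d|<\gamma_0/2$. Take $\gamma_0=\mathrm{ulp}(b)$ if $b$ has an odd significand, $2\,\mathrm{ulp}(b)$ if it has an even one, and $G_1$ if $b=0$.

If $f=0$, take $\gamma=\gamma_0$. Otherwise apply Lemma 8 to $(e,b,d)$ with $\gamma_0$, changing all signs if necessary. Its half-gap satisfies $h\le2u^2$. Take $\gamma=2h$ in its first alternative and $\gamma=4h$ in its second. This proves (13).

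By monotonicity, $|f+d|<\gamma/2$. Apply Lemma 6 with $G=G_2$, $\Sigma=B+A_1+A_2$, $a=A_3$, and $Y=s+m$. It shows that $e-m+A_2\in\mathbb F$. Since $e-m\in\mathbb F$ by (F3), $q$ is computed exactly and $v=\mathrm{fl}(f+d)$. With $w=f+d-v$, we have
$$S=s+m+v+w,\qquad v\rhd w,\qquad|v|,\,|v+w|<\gamma/2.$$

*Line 3.* The FastTwoSum is exact because $\mathrm{ulp}(m)\le G_1$. Put $\theta=S-z_0$. In each case below we first check that $r=s'+e'-z_0$ exactly and that $r,z_0\in\mathrm{ulp}(v)\mathbb Z$. Lemma 7(i) then applies to $(r,q,A_3)$. It shows that
$$\hat z=\mathrm{fl}\bigl(\hat s+\mathrm{fl}(\theta-\hat s)\bigr),\qquad\text{where }\hat s=\mathrm{fl}(r+v),$$
is faithful to $\theta=r+v+w$. We then prove that $z_0\rhd\hat z$.

**Case $e'=0$.** Here $z_0=\mathrm{fl}(s'+v)$ and $s'\in\gamma\mathbb Z\subset\mathrm{ulp}(v)\mathbb Z$. By (F1) and (F3), $r$ and $z_0$ have the required properties. Moreover, $r+v$ is a float and $z_0\rhd r+v$. If $w=0$, then $\hat z=r+v$ and we are done.

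If $w\ne0$, then $f\ne0$, and hence $e\ne0$. So $B+A_1\notin\mathbb F$, and (F1) gives $|B+A_1|>8u$. Therefore $|s'|=|B+A_1+b-f|>4u$, and both neighbours of $s'$ are at least $G_1$ away. Since $|v|<G_1/2$, we get $z_0=s'$ and $r=0$. Thus $\hat z=\mathrm{fl}(v+w)=v$, and $z_0\rhd\hat z$.

**Case $e'\ne0$.** By sign symmetry, assume $e'>0$. Apply Lemma 8 to $(s,m,v)$ with $\gamma$. Let $s'+2h$ be the successor of $s'$, and put $\eta=\mathrm{fl}(e'+v)>0$. There are four possibilities.

1. *$\eta=e'$.* Then $z_0=s'$ and $r=\hat s=e'$. Since $\mathrm{fl}(\theta-\hat s)=v$, we get $\hat z=e'$.
2. *$\eta<e'$.* Then $z_0=s'$, $r=e'$, and $v<0$. So $0<\theta<e'$, and $0\le\hat z\le e'$.
3. *$\eta>e'$ and $e'<h$.* The float $e'+\gamma/2<h$ bounds $\eta$, so $z_0=s'$ and $r=e'$. It also bounds $\theta>0$, so $0\le\hat z<h$.
4. *$\eta>e'=h$.* Since $\eta\le3h/2$, we get $z_0=s'+2h$ and $r=-h$. From $\mathrm{fl}(h+v)>h$ we obtain $v>uh$, and hence $v+w>uh$. So $-h(1-u)<\theta<0$, and $-h(1-u)\le\hat z\le0$.

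In all four, $r$ is computed exactly, $r$ and $z_0$ lie in $\gamma\mathbb Z$, and $z_0\rhd\hat z$.

*Line 4.* Apply Lemma 7(ii) to $(r,q,A_3)$ with $Z=z_0$ and $G=G_2$, so that $2^{p-1}G=16u^2$. The number $z_0$ is a multiple of $\mathrm{ulp}(v)$, and also of $\mathrm{ulp}(\hat z)$ because $z_0\rhd\hat z$. Next, $z_0+r+q=B+A_1+A_2\in G_2\mathbb Z$.

Since $|z_0|<4$, we have $|\hat z|\le2u$. So $|\theta|<4u$ and $\mathrm{ulp}(\theta)\le4u^2$. Finally, $|A_3|\le u^2$ and $|v|<4u^2$. Hence $z_1=\hat z$, $z_1\rhd z_2\rhd z_3$, and $z_1+z_2+z_3=S-z_0$. ∎
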